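# Ranking Signatures Expire After a Vocabulary's Worth of Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The token rankings that an unembedding matrix can produce act as a signature for a language model, and fitting a matrix to given rankings is hard in the worst case. We ask how many rankings a provider can release before this signature can be forged. For a Gaussian $v\times d$ unembedding matrix with $\operatorname{polylog}v\le d\le v/\operatorname{polylog}v$, the answer is the vocabulary size $v$, up to logarithmic factors. Below this threshold the signature is unconditionally secure: an attacker with unlimited computation can only produce slight edits of rankings it has seen, or of their reversals. Above it, a polynomial-time attacker can produce new feasible rankings, as well as a $v\times d$ matrix for which fresh rankings are feasible with overwhelming probability. The attack needs neither the hidden states nor their distribution, which may be non-Gaussian. More generally, a forged matrix of hidden size $D$ costs $\widetilde\Theta(vd/D)$ rankings, and letting the attacker choose the hidden states does not lower this cost.

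## 1 Introduction

Finlayson et al. (2026b) propose a test for allegedly leaked weights: collect token rankings from the model's API and check that the leaked unembedding matrix can produce them. They support the test by proving that fitting a matrix to a set of rankings is $\exists\mathbb R$-hard. They also show that, for Gaussian hidden states, rankings reveal the matrix in the limit of infinitely many samples, and their experiments suggest that high precision could take exponentially many. They leave open whether *outputs* can be forged, that is, whether an attacker can invent a new feasible ranking.

These results do not tell a provider how long the signature stays valid. Each released ranking is both a display of the signature and a clue to the matrix behind it. We therefore ask: **how many rankings does the signature survive?**

There are several plausible answers. The linear signature of logits is exhausted by about $d$ outputs, and an ellipse is determined by about $d^2$. A vector of $v$ standardized logits has gaps as small as $v^{-2}$, so an estimator with error $n^{-1/2}$ would need about $v^4$ samples to reproduce a ranking.

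For a random unembedding matrix, we show that the answer is $v$. Three results establish this, each up to logarithmic factors.

- With fewer than $v$ random rankings, no attacker can find a feasible ranking more than about $d$ adjacent swaps from an observed ranking or its reversal (Theorem 2). This rules out forged outputs and forged parameters, without computational assumptions.
- Forging a matrix of hidden size $D\ge d$ takes $vd/D$ rankings, even if the attacker chooses the hidden states adaptively (Theorem 3).
- A polynomial-time attacker succeeds with $vd/D$ random rankings (Theorem 4).

The intuition is a balance between two counts. After $n$ observations, the attacker is unsure about roughly $vd/n$ comparisons in a new ranking. The feasibility test searches over hidden states, which lets it correct roughly $D$ comparisons. For $D=d$ the hidden size cancels.

## 2 Related Work

Carlini et al. (2024) and Finlayson et al. (2024) recover the unembedding column space from logits. Finlayson et al. (2026a) study the ellipse signature, count the outputs needed to fit it, and compare it to a message authentication code. In that analogy, our lower bound resembles unconditional authentication of a bounded number of messages (Wegman & Carter, 1981).

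The closest work is Finlayson et al. (2026b). Their hardness theorem, like that of Lienkaemper (2023) for monotone rank, concerns exact fitting of worst-case instances. Van der Hoog et al. (2019) show that perturbed order types escape some of this worst-case behavior. None of these works gives a sample threshold for forgery.

Noiseless one-bit measurements permit error of order $1/n$ when the measurement vectors are known (Jacques et al., 2013; Matsumoto & Mazumdar, 2022). Low-rank estimation from noisy rankings has error of order $n^{-1/2}$ (Oh et al., 2015). Our attack needs the faster rate, in every row, with both factors unknown.

The attack borrows alternating fits to ordinal data from Kruskal & Shepard (1974), smoothed comparisons from Horowitz (1992), and fresh samples in each round from Jain et al. (2013). It starts by replacing ranks with Gaussian scores, which Boyle et al. (2026) found empirically to expose low-rank structure.

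## 3 Near ties set the resolution of the signature

Let $W\in\mathbb R^{v\times d}$ have rows $w_i$. A ranking is *feasible* if it strictly sorts $Wx$ for some $x$, which we call a *witness*. The set $\mathcal R(W)$ of feasible rankings is the signature. It is unchanged when one invertible affine map is applied to all rows. A matrix with $D$ columns has at most $v^{2D}$ feasible rankings (Cover, 1967).

Throughout, $W$ has independent standard Gaussian entries. Rankings ignore scale, so hidden states are unit vectors. Unless stated otherwise they are drawn independently of each other and of $W$ from a regular distribution $\mu$.

**Definition 1 (Regular distribution).** For a fixed constant $\kappa$, a distribution on the unit sphere is *regular* if, for all unit $x$ and all $t>0$,
$$\mathbb E(h\cdot x)^2\ge\frac1{\kappa d},\qquad \Pr\big(|h\cdot x|\ge t/\sqrt d\big)\le 2e^{-t^2/\kappa}.$$

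Examples include the direction of a centered Gaussian with bounded condition number, the uniform distribution on a scaled hypercube, and mixtures of these. A *fresh ranking* is the ranking of $Wh$ for a new $h\sim\mu$, drawn after the attacker has finished. Freshness matters, since any $d$ known rankings can be fitted by devoting one column to each.

Write $\Lambda=\log v$. All results assume that $v$ is large and
$$\Lambda^{C_0}\le d\le D\le v/\Lambda^{C_0}$$
for a sufficiently large absolute constant $C_0$. Constants $c,C>0$ depend only on $\kappa$, and $\widetilde O$ hides a fixed power of $\Lambda$. A quantity is *negligible* if it is at most $e^{-c\Lambda^2}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We use standard bounds on norms, singular values and sample covariances of sub-Gaussian matrices without comment (Vershynin, 2018).

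A coordinate of a vector is *$a$-tied* if another coordinate lies within $a$ of it.

**Lemma 1.** *Take $m$ independent $N(0,\sigma^2)$ coordinates, where $2\le m\le v$ and $\sigma\in[1/2,1]$. Let $a\le 1/m$.*

1. *With probability $1-e^{-cm^2a}$, there are at least $cm^2a$ disjoint pairs at distance at most $a$.*
2. *With probability $1-e^{-m^2a-\Lambda^2}$, at most $C(m^2a+\Lambda^2)$ coordinates are $a$-tied.*
3. *W.o.p., every interval $I$ contains at most $\Lambda^2(1+m|I|)$ coordinates.*

See Appendix A for the proof. At scale $D/v^2$ there are thus about $D$ ties. A matrix with $D$ columns can adjust nearly that many logits at will, by a dual certificate of the kind used by Candès & Tao (2005).

**Lemma 2.** *Let $U$ be a $v\times D$ standard Gaussian matrix. W.o.p., for every set $S$ of at most $cD/\Lambda$ tokens and every $b\in\mathbb R^S$, some $y$ satisfies $(Uy)_S=b$ and $\|Uy\|_\infty\le\|b\|_\infty$.*

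*Proof.* The Kashin–Garnaev–Gluskin theorem says that, with probability $1-2e^{-cD}$, all $z\in\ker U^\top$ satisfy $\|z\|_2\le C\sqrt{\Lambda/D}\,\|z\|_1$ (see Foucart & Rauhut, 2013). Hence $\|z_S\|_1\le\|z_{S^c}\|_1$ on the kernel. The functional $z_{S^c}\mapsto-b\cdot z_S$ is therefore well defined, with norm at most $\|b\|_\infty$ for the $\ell_1$ norm. By Hahn–Banach it is represented by some $b'$ with $\|b'\|_\infty\le\|b\|_\infty$. The vector $(b,b')$ is orthogonal to $\ker U^\top$, so it equals some $Uy$. ∎

**Theorem 1.** *Let $U$ be as above, let $h\in\mathbb R^D$ be a fixed unit vector, and put $\Gamma=D/(v^2\Lambda^2)$. W.o.p., the ranking of $Uh$ has a witness $x$ with $|x-h|\le\Gamma$ whose logit gaps are all at least $\Gamma/(8\Lambda^2)$.*

*Proof.* By Lemma 1(2), $O(D/\Lambda^2)$ tokens are $\Gamma$-tied. Split them into maximal chains with consecutive gaps at most $\Gamma$. By Lemma 1(3), a chain of $k$ tokens has $k\le\Lambda^2(1+vk\Gamma)$, so $k\le2\Lambda^2$.

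Use Lemma 2 to raise the $j$th lowest token of each chain by $j\Gamma/(8\Lambda^2)$, and put $x=h+y$. No logit moves by more than $\Gamma/4$. Gaps inside chains now have the required size, and all others are at least $\Gamma/2$. Finally, $|y|\le\sqrt v\,\Gamma/(4\sigma_{\min}(U))\le\Gamma$. ∎

A forger therefore needs logit accuracy of about $D/v^2$, although the smallest true gap is about $1/v^2$.

## 4 Below the threshold, an attacker can only replay

Reversing a feasible ranking gives another one, and so can swapping a few nearly tied tokens. We show that an attacker with too few rankings can do nothing else.

**Definition 2 (Replay).** A ranking is a *replay* if it lies within $D\Lambda^{11}$ adjacent swaps of an observed ranking or its reversal.

For comparison, two uniformly random rankings are about $v^2/4$ swaps apart. We let the attacker output any list $\mathcal L$ of at most $v^{2D}$ rankings. This covers a single forged output, and also the entire signature of a forged matrix with $D$ columns.

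**Theorem 2.** *Give an attacker $n\le vd/(D\Lambda^6)$ rankings together with their hidden states $h_1,\dots,h_n\sim\mu$. Whatever its running time, w.o.p. every ranking in $\mathcal L\cap\mathcal R(W)$ is a replay, and a fresh ranking is not in $\mathcal L$.*

The proof gives the attacker extra information, chosen to make its remaining uncertainty exactly Gaussian. Put
$$\tau=D\Lambda^2/v^2,\qquad\theta=\Lambda^5\tau,\qquad W=Y+\tau Z,$$
where $Y$ and $Z$ are independent Gaussian matrices with entry variances $1-\tau^2$ and $1$. Let $S_i$ be the set of $t$ for which token $i$ is $\Lambda\tau$-tied in $Yh_t$. Let $\Pi_i$ project onto the span of $\{h_t:t\in S_i\}$. Fix a $v^{-3}$-net $\mathcal N$ of the sphere with at most $e^{4d\Lambda}$ points. Appendix B proves two counting facts.

**Lemma 3.** *W.o.p. over $Y$ and the hidden states, every $x\in\mathcal N$ at distance at least $\theta/2$ from all $\pm h_t$ has $cD\Lambda^2$ disjoint pairs $(i,j)$ with $|(y_i-y_j)\cdot x|\le\tau$ and $|\Pi_ix|^2\le1/2$.*

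**Lemma 4.** *W.o.p., every ranking with a witness within $\theta$ of some $\pm h_t$ is a replay.*

*Proof of Theorem 2.* Let $\mathcal F$ consist of the hidden states, the attacker's coins, $Y$, and all vectors $\Pi_iz_i$.

The observed rankings can be simulated from $\mathcal F$. For each $t$, sort the tokens using $w_i\cdot h_t$ if $t\in S_i$, and $y_i\cdot h_t$ otherwise. W.o.p. all $|z_i\cdot h_t|<\Lambda/2$, and then this order is correct. Indeed, a pair within $\Lambda\tau$ in $Yh_t$ has both true logits available, and any other pair keeps its order from $Yh_t$. We may therefore run the attacker on the simulation, which makes $\mathcal L$ a function of $\mathcal F$.

Given $\mathcal F$, the rows are independent, with
$$w_i\sim N\big(y_i+\tau\Pi_iz_i,\ \tau^2(I-\Pi_i)\big).$$
Take $x$ and its pairs from Lemma 3. Given only $Y$ and the hidden states, the numbers $(\Pi_iz_i-\Pi_jz_j)\cdot x$ are independent centered Gaussians of variance at most 2. With probability $1-e^{-cD\Lambda^2}$, at least half have absolute value at most 3. W.o.p. this holds for all such $x$ simultaneously.

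For each of these pairs, $(w_i-w_j)\cdot x$ has, given $\mathcal F$, mean in $[-4\tau,4\tau]$ and variance in $[\tau^2/2,2\tau^2]$. Whichever order a ranking assigns to the pair, $Wx$ contradicts it by more than $\tau$ with probability at least $c$. By independence, a fixed ranking avoids all such contradictions with probability at most $e^{-cD\Lambda^2}$. This survives a union bound over the $e^{O(D\Lambda)}$ elements of $\mathcal L\times\mathcal N$.

Moving a witness to the net changes each logit gap by at most $4\sqrt d\,v^{-3}<\tau$. So every unit witness of a ranking in $\mathcal L$ lies within $\theta$ of some $\pm h_t$, and Lemma 4 applies. A fresh hidden state is this close to some $\pm h_t$ with probability at most $2ne^{-d/(4\kappa)}$. ∎

API users choose their prompts, so one might expect a better attack from well-chosen queries. For parameter forgery, even full control of the hidden state gains only logarithmic factors.

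**Theorem 3.** *Let an attacker choose $n$ hidden states adaptively and see their rankings. A fresh ranking belongs to its list $\mathcal L$ with probability at most $C\Lambda^7nD/(vd)$, plus a negligible term.*

See Appendix B for the proof.

## 5 Above the threshold, the signature is forgeable in polynomial time

We now match these bounds with an attacker who sees only rankings.

**Theorem 4.** *There are an absolute constant $C_1$ and a polynomial-time algorithm with the following guarantee. Given $d$, $D$ and $\Lambda^{C_1}vd/D$ rankings from an unknown regular distribution, it outputs a $v\times D$ matrix for which a fresh ranking is feasible w.o.p. When $D=d$, it also outputs a ranking that, with probability $1-o(1)$, is feasible for $W$ and is not a replay.*

The forged matrix thus passes the leak test on any polynomial number of fresh rankings, including far more than the attacker saw.

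Let $K$ be a sufficiently large fixed power of $\Lambda$, and set
$$m=\lfloor v/(10\Lambda)\rfloor,\qquad N=\lceil K^9md/D\rceil .$$
Write $\varphi,\Phi$ for the standard normal density and distribution function. Define $R>0$ by $\varphi(R)=K^{-2}$, and let $\omega(y)=\mathbf 1\{|y|\le R\}/\varphi(y)$.

The attack keeps an estimate $\psi_i$ of each unused row, and a bound $\beta\sqrt d$ on the row errors. The first estimates come from a singular value decomposition of the Gaussian scores of the ranks. Each round then uses up $N$ new rankings and two new blocks $B,B'$ of $m$ tokens.

1. **Locate the hidden states.** For each ranking $t$, use linear programming to find $x_t$ such that $(\psi_i-\psi_j)\cdot x_t\ge-2\Lambda\beta$ whenever $i$ outranks $j$ in $B$, and $(\psi_{\rm top}-\psi_{\rm bottom})\cdot x_t=1$ for the extreme tokens of $B$. Rescale $x_t$ positively and choose $b_t$ so that the predicted logits $L_{it}=\psi_i\cdot x_t+b_t$ have mean 0 and variance 1 on $B$.

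2. **Compare observed ranks with smoothed predictions.** With $s=K^3\beta$, compute for each unused token
$$\rho_{it}=\frac{\omega(L_{it})}m\sum_{j\in B'}\left[\mathbf 1\{i\text{ outranks }j\text{ in ranking }t\}-\Phi\Big(\frac{L_{it}-L_{jt}}s\Big)\right].\tag{1}$$

3. **Regress.** Replace $\psi_i$ by $\psi_i+\big(\sum_tx_tx_t^\top\big)^{-1}\sum_tx_t\rho_{it}$.

*Proof sketch.* To first order, the residual (1) contains three errors. The regression cancels the error in row $i$. The error in $x_t$ enters linearly in $w_i$, so it applies a common linear map to all rows, which does not affect the signature. The errors in $B'$ contribute another common affine map, plus a remainder that is small because hidden states are nearly orthogonal.

Only near ties contribute sampling noise, so the noise falls with $\beta$. Each round shrinks the error until it is below the margin in Theorem 1. Two runs on disjoint sets of blocks cover the whole vocabulary. See Appendix C for the full proof.

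## 6 Conclusion

A random unembedding matrix has a signature that survives $\widetilde\Theta(v)$ rankings, or $\widetilde\Theta(vd/D)$ if the verifier accepts hidden size $D$. Up to logarithmic factors, unlimited computation does not help the attacker. In this model, security depends on how many rankings have been released, and a verifier should check the width of a claimed leak.

Our results are asymptotic, and the logarithmic factors are too large to give numerical budgets for current models. Trained matrices are also neither Gaussian nor independent of their hidden states. Our forgery passes the sampling test but need not reproduce every feasible ranking, so it is consistent with $\exists\mathbb R$-hardness. We leave open the threshold when both attacker and verifier see only top-$k$ rankings.

## A Near ties and projections behave typically

*Proof of Lemma 1.* (1) Place $\lfloor1/a\rfloor$ disjoint bins of length $a$ in $[0,1]$. Each holds at least two points with probability at least $c(ma)^2$. These events are negatively associated, so the Chernoff bound applies (Dubhashi & Ranjan, 1998).

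(2) Reveal the points in turn. The number landing within $a$ of an earlier point is dominated by a binomial variable of mean at most $2m^2a$. The remaining points are pairwise more than $a$ apart, so each point of the first kind is close to at most two of them. The number of tied points is thus at most three times the binomial variable. Apply the Chernoff bound.

(3) Cut the line into cells of length $1/m$. Some cell holds $k$ points with probability at most $m/k!$. Take $k=\lceil\Lambda^2/2\rceil$. ∎

The next lemma lets us treat projections of non-Gaussian hidden states as Gaussian, up to constants. Here and below, $G\sim N(0,1)$ is independent of everything else.

**Lemma 5.** *Let $(h,\hat h,F)$ be jointly random, where $h\sim\mu$, $\hat h$ is a unit vector within $d^{-1/2}$ of $h$, and $F:\mathbb R\to[0,1]$. Let $p\ge\max(v^{-3},\mathbb EF(G))$. For an independent $w\sim N(0,I_d)$, w.o.p. $\mathbb E[F(w\cdot\hat h)\mid w]\le Cp$.*

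*Proof.* Take $q=\lceil\Lambda^2\rceil$ independent copies of the triple. By regularity, the inner products between distinct copies of $\hat h$ are all at most $1/(q\Lambda)$ in absolute value, except with probability $v^{-3q}$. Their Gram matrix is then within $1/\Lambda$ of the identity. So the joint density of the $q$ projections of $w$ is at most $2^q$ times that of independent $N(0,1+1/\Lambda)$ variables.

The one-dimensional density of the latter is at most $C\varphi$ on $|y|\le4\sqrt\Lambda$, and has mass at most $v^{-3}$ elsewhere. Hence the $q$th moment of $\mathbb E[F(w\cdot\hat h)\mid w]$ is at most $(Cp)^q$. Apply Markov's inequality. ∎

## B Proofs for unforgeability

*Proof of Lemma 3.* Put $q=\lfloor d/\Lambda^2\rfloor$. We first establish three facts, each holding w.o.p.

**(a) Any $q$ or fewer hidden states have Gram eigenvalues in $[1/2,3/2]$.** Fix such a set and a unit coefficient vector $a$, and let $X_k=\sum_{t\le k}a_th_t$. Then
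$$|X_k|^2-\sum_{t\le k}a_t^2=2\sum_{t\le k}a_t\,h_t\cdot X_{t-1}.$$
Stop the sum when $|X_k|$ first exceeds 2. Its increments are conditionally sub-Gaussian at scale $C|a_t|/\sqrt d$, and their conditional means total at most $C\sqrt{q/d}=o(1)$. By Azuma's inequality, the stopped sum is at most $1/4$ in absolute value with probability $1-2e^{-cd}$, in which case no stopping occurred. Take a union bound over the sets and over a $1/4$-net of coefficient vectors, which gives $e^{O(q\Lambda)}$ choices.

**(b) Every $|S_i|\le q/12$.** Condition on hidden states satisfying (a) and on the other rows of $Y$. The event $t\in S_i$ confines $y_i\cdot h_t$ to a set of measure at most $2v\Lambda\tau$. Any $k=\lceil q/12\rceil$ of these projections have joint density at most $C^k$. Thus
$$\Pr(|S_i|\ge k)\le\binom nk(Cv\Lambda\tau)^k\le(C/\Lambda)^k.$$

**(c) For every $t$ and every $x\in\mathcal N$ at distance at least $\theta/2$ from $\pm h_t$, at most $16D\Lambda$ tokens are both $\tau$-tied in $Yx$ and $\Lambda\tau$-tied in $Yh_t$.** Fix $x$ and $h_t$. Label the tokens early or late by fair coins. Condition on the labels and on early rows whose projections on $h_t$ satisfy the bound in Lemma 1(3) with $m=v$.

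A late token is within $\tau$ of an early token in $Yx$ with probability at most $Cv\tau$. Given its projection on $x$, its projection on $h_t$ is Gaussian with standard deviation $\sigma'\ge c\theta$. Summing over intervals of length $\sigma'$, it is within $\Lambda\tau$ of an early token in $Yh_t$ with probability at most
$$C\Lambda\tau\cdot\Lambda^2(1/\theta+v)\le C/\Lambda^2.$$
Late tokens are independent, and the expected number with both ties is at most $CD$. At least $D\Lambda$ have both with probability at most $(C/\Lambda)^{D\Lambda}$.

Now suppose $Y$ has $T\ge16D\Lambda$ doubly tied tokens, and choose a partner for each of their ties. Each such token is late with early partners with probability at least $1/8$. So at least $T/16$ of them are, with probability at least $1/16$. It follows that (c) fails at $(x,t)$ while $Yh_t$ satisfies Lemma 1(3) with probability at most $16(C/\Lambda)^{D\Lambda}$. A union bound proves (c).

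To finish, fix $x$ as in the lemma. By Lemma 1(1) and a union bound over $\mathcal N$, there are $cD\Lambda^2$ disjoint pairs within $\tau$ in $Yx$. By (a) and (b),
$$|\Pi_ix|^2\le2\sum_{t\in S_i}(h_t\cdot x)^2.$$
Let $Q$ index the $\min(q,n)$ largest values of $(h_t\cdot x)^2$. By (a) these sum to at most $3/2$, so every other value is at most $3/(2q)$. By (b), the terms in $S_i\setminus Q$ total at most $1/8$. By (c), the terms in $S_i\cap Q$, summed over all tokens that are $\tau$-tied in $Yx$, total at most $24D\Lambda$. Hence only $O(D\Lambda)$ of those tokens have $|\Pi_ix|^2>1/2$. Discard their pairs. ∎

*Proof of Lemma 4.* Up to reversal, the witness is $h_t+u$ with $|u|\le\theta$. Put $\delta_i=|w_i\cdot u|$. An inverted pair has gap at most $2\max(\delta_i,\delta_j)$ in $Wh_t$. Charge it to the token with the larger $\delta$.

W.o.p. every $d$ rows of $W$ have operator norm at most $C\sqrt{d\Lambda}$. So fewer than $d$ tokens have $\delta_i>\Lambda\theta$, and their $\delta_i$ sum to at most $d\Lambda\theta$. By Lemma 1(3), they are charged at most $\sum\Lambda^2(1+4v\delta_i)=O(d\Lambda^3)$ pairs.

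Every other inverted pair has gap at most $2\Lambda\theta$. By Lemma 1(2, 3), there are $O(v^2\Lambda\theta\cdot\Lambda^2)=O(D\Lambda^{10})$ such pairs. The swap distance is the number of inverted pairs. ∎

*Proof of Theorem 3.* We may assume $n\le v$. Reveal $Y$ and start with $\Pi_i=0$. We maintain that, given everything revealed, the rows are independent Gaussians with means $\bar y_i=y_i+\tau\Pi_iz_i$ and covariances $\tau^2(I-\Pi_i)$.

On query $h_t$, reveal $w_i\cdot h_t$ for every token that is $\Lambda\tau$-tied in $\bar Yh_t$, and add $h_t$ to the range of its $\Pi_i$. These choices depend only on the past, so the Gaussian form is preserved. W.o.p. all residuals $(w_i-\bar y_i)\cdot h_t$ before each query are smaller than $\Lambda\tau/2$ in absolute value. We can then simulate the answers as in Theorem 2.

On this event, each revealed token is $2\Lambda\tau$-tied in $Wh_t$. By Lemma 1(2) at scale $3\Lambda\tau$ on $\mathcal N$, w.o.p. no unit vector has more than $CD\Lambda^3$ such tokens. Therefore $\sum_i\operatorname{rank}\Pi_i\le CnD\Lambda^3$.

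Call a token *exposed* if $\operatorname{rank}\Pi_i>d/\Lambda^4$. There are at most $CnD\Lambda^7/d$ exposed tokens. Each newly revealed orthonormal coordinate of $z_i$ is conditionally standard Gaussian, so w.o.p. unexposed tokens have $|\Pi_iz_i|\le\sqrt d/\Lambda$. For a fresh $h$, regularity then gives $|\Pi_ih|^2\le1/2$ and $|\Pi_iz_i\cdot h|\le1$ for all unexposed tokens, w.o.p.

By Lemma 1(1), w.o.p. $Yh$ has $cD\Lambda^2$ disjoint pairs within $\tau$. By Lemma 5, w.o.p. over $Y$ every pair of tokens is this close with probability at most $C\tau$ over $h$. The expected number of close pairs containing an exposed token is thus at most
$$\frac{CnD\Lambda^7}{d}\cdot v\tau=\frac{CnD\Lambda^7}{vd}\cdot D\Lambda^2.$$
By Markov's inequality, at least half the disjoint pairs contain no exposed token, except with the probability stated in the theorem.

Given $h$ and the revealed data, these pairs have independent Gaussian gaps with mean in $[-3\tau,3\tau]$ and variance in $[\tau^2,2\tau^2]$. Any fixed ranking orders them all correctly with probability at most $e^{-cD\Lambda^2}$. Take a union bound over $\mathcal L$. ∎

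## C Proofs for the forgery attack

In this appendix $\widetilde O$ never hides powers of $K$. We choose $K$ to dominate all hidden factors, and then $C_0$ so that $d\ge K^8$ and $D\le m/K^{12}$. In particular $\min(m,N)\ge K^{12}d$. Put
$$\beta_0=K^{-5}d^{-1/2}\le K^{-9},\qquad\beta_*=D/m^2.$$

Every unused token is processed by the same rule. Its estimate is therefore $\psi(w_i)$, where the function $\psi$ depends only on the used rows and used hidden states. Call $\psi$ *$\beta$-accurate* if, after an invertible affine change of its output,
$$\psi(w)=w+e(w),\qquad |e(w)|\le\beta\sqrt d$$
outside a set of negligible Gaussian measure.

In the analysis we reset $e$ to zero on that set, which w.o.p. affects no actual token. Steps 1–3 respect affine changes of coordinates, and our analysis covers every solution of the linear program. So we may work in these coordinates. We also use Fubini freely: if an event holds w.o.p. over two independent objects, then w.o.p. over the first it holds w.o.p. over the second.

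### C.1 The first estimate

**Lemma 6.** *Two blocks and $N$ rankings give a $\beta_0$-accurate estimator w.o.p.*

*Proof.* Using the first block $B$, define the score
$$\nu(w,h)=\Phi^{-1}\Big(\frac{1+\#\{j\in B:w_j\cdot h<w\cdot h\}}{m+2}\Big)=w\cdot h+\xi(w,h).$$
Let $\pi=\Phi(-|w\cdot h|)$. If $m\pi\ge\Lambda^3$, Bernstein's inequality puts the argument of $\Phi^{-1}$ within $C\Lambda\sqrt{\pi/m}$ of $\Phi(w\cdot h)$ w.o.p. The derivative of $\Phi^{-1}$ there is at most $C/\pi$. Otherwise, $|\xi|\le2\Lambda$ w.o.p. In both cases
$$\xi^2\le\widetilde O(1)\min\{1,1/(m\pi)\}.$$
For Gaussian $w\cdot h$ the minimum has mean $O(\Lambda/m)$. Lemma 5 and the Chernoff bound give $\sum_t\xi(w,h_t)^2=\widetilde O(N/m+1)$ w.o.p.

Let $H\in\mathbb R^{N\times d}$ hold the hidden states. The score matrix of the second block is $W_{B'}H^\top+\Xi$, where
$$\|\Xi\|_F^2=\widetilde O(N+m),\qquad\sigma_d(W_{B'}H^\top)^2\ge cmN/d.$$
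Let $P$ hold its top $d$ right singular vectors. By Wedin's perturbation bound, their span is at angle $o(1)$ from the column space of $H$. So $A=P^\top H$ has $\sigma_{\min}(A)\ge c\sqrt{N/d}$.

Define $\psi(w)=P^\top(\nu(w,h_t))_{t\le N}$. Then $A^{-1}\psi(w)-w$ has norm $\widetilde O(\sqrt{d/m+d/N})=\widetilde O(K^{-6})\le\beta_0\sqrt d$. ∎

### C.2 Each round shrinks the error

**Lemma 7.** *If $\psi$ is $\beta$-accurate and $\beta_*\le\beta\le\beta_0$, then w.o.p. one round makes it $\widetilde O(\beta/K)$-accurate.*

*Proof.* **The linear program.** Fix a new hidden state $h$. W.o.p., $|e(w_i)\cdot h|\le\Lambda\beta$ on $B$, and $\Delta=(\psi_{\rm top}-\psi_{\rm bottom})\cdot h$ lies in $[1,3\Lambda]$. So $h/\Delta$ is feasible.

By Lemma 1(1), for any constant $C'$ we can select $C'd$ disjoint pairs in $B$ with $0\le(w_i-w_j)\cdot h\le O(d/m^2)=O(\beta)$. Their differences, projected orthogonally to $h$, are independent $N(0,2I)$ vectors. Each halfspace $\{g:g\cdot u\le-|u|\}$ has probability more than $1/5$. For large $C'$, the Vapnik–Chervonenkis inequality shows that w.o.p. every $u\perp h$ has a selected pair with $(w_i-w_j)\cdot u\le-|u|$.

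For a feasible $x=\alpha h+u$, that pair's constraint gives
$$(1-2\beta\sqrt d)\,|u|\le C\Lambda\beta(1+|\alpha|).$$
The normalization gives $|\alpha\Delta-1|\le5\sqrt d\,|u|=o(1+|\alpha|)$. Hence $1/(4\Lambda)\le\alpha\le2$ and $|u|=\widetilde O(\beta)$.

The sample mean and covariance of $\psi$ on $B$ are within $O(\sqrt{d/m}+\beta\sqrt d)$ of $0$ and $I$. After standardization, we therefore have $x=\gamma\hat h$ with
$$|\hat h|=1,\qquad|\hat h-h|=\widetilde O(\beta),\qquad|\gamma-1|+|b|=O(K^{-5}).\tag{2}$$
Condition on $B$, and set $(x,b)=(h,0)$ on the negligible set of $h$ where (2) fails. The triples $(h_t,x_t,b_t)$ are now independent and identically distributed, and independent of $B'$ and of the unused rows. By regularity and (2), w.o.p.
$$N^{-1}\sum_tx_tx_t^\top\succeq(c/d)I.\tag{3}$$

**The mean residual.** Let $w$ be an unused row and $w'$ a row of $B'$. Put
$$y=w\cdot\hat h,\qquad\varepsilon=e(w)\cdot\hat h,\qquad L=\gamma(y+\varepsilon)+b,\qquad\sigma=s/\gamma,$$
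and define $y',\varepsilon',L'$ likewise. By independence and (2), each of $\varepsilon$, $\varepsilon'$ and $w\cdot(h-\hat h)$ is $\widetilde O(\beta)$ w.o.p. All integrands in (1) are bounded, so exceptional events contribute negligibly to their expectations.

Let $f$ be the density of $N(0,1+\sigma^2)$. For fixed $h$, let $M(y)=\mathbb E[\varepsilon'\mid y'+\sigma G=y]$. Taylor expansion in $\varepsilon-\varepsilon'$ gives
$$\mathbb E_{w'}\Phi\Big(\frac{y-y'+\varepsilon-\varepsilon'}\sigma\Big)=\Phi\Big(\frac y{\sqrt{1+\sigma^2}}\Big)+f(y)\big(\varepsilon-M(y)\big)+\widetilde O(\beta^2/s).$$
For the remainder, note that the supremum of $|\Phi''|$ within distance 1 of $(y-y')/\sigma$ has expectation $O(\sigma)$.

The indicator in (1) has mean $\Phi(w\cdot h)=\Phi(y)+\varphi(y)\,w\cdot(h-\hat h)+\widetilde O(\beta^2)$. Since $\omega\le K^2$ and $K^2(\beta^2/s+s^2)\le2\beta/K$, the mean of (1) over $B'$ is
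$$\bar\rho=\omega(L)\Big[\varphi(y)\,w\cdot(h-\hat h)-f(y)\big(\varepsilon-M(y)\big)\Big]+\widetilde O(\beta/K).\tag{4}$$
We have $|L-y|=\widetilde O(K^{-5})$ w.o.p. When $|L|\le R$, both $\omega(L)\varphi(y)$ and $\omega(L)f(y)$ are therefore $1+\widetilde O(K^{-5})$. In that case also $M(y)=\widetilde O(\beta)$, because $f(y)\ge1/v$.

**The errors in $B'$ are almost affine.** Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials, and put $a_k(h)=\mathbb E_{w'}[\varepsilon'\,\mathrm{He}_k(y')]$. Then $a_0,a_1=\widetilde O(\beta)$ w.o.p., and
$$M(y)=a_0+\frac{a_1y}{1+\sigma^2}+M_2(y),\qquad\int M_2^2f\le\sum_{k\ge2}a_k^2,$$
where the inequality is Jensen's.

The coefficient $a_k(h)$ is the Gaussian $L^2$ inner product of $e$ with the vector-valued function $w\mapsto\mathrm{He}_k(w\cdot\hat h)\hat h$. It depends only on the degree-$k$ Hermite component $e_k$ of $e$. Two such functions have inner product $(\hat h_1\cdot\hat h_2)^{k+1}$. For $k\ge2$, the Schur test bounds the operator with this kernel by
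$$\sup_{h_1}\mathbb E_{h_2}|\hat h_1\cdot\hat h_2|^3\le Cd^{-3/2}.$$
Consequently
$$\mathbb E_h\sum_{k\ge2}a_k^2\le Cd^{-3/2}\sum_k\|e_k\|_{L^2}^2\le C\beta^2/\sqrt d\le C\beta^2/K^4.\tag{5}$$

Define the affine function
$$\lambda_h(w)=w\cdot(h-\hat h)+a_0+\frac{a_1\,w\cdot\hat h}{1+\sigma^2},$$
whose gradient has norm $\widetilde O(\beta)$. Write
$$\bar\rho=-e(w)\cdot x+\lambda_h(w)+\delta.\tag{6}$$
If $|L|\le R$, then (4) gives $\delta=M_2(y)+\widetilde O(\beta/K)$. Otherwise $\bar\rho=0$ and $|y|>R-1/R$. In both cases $\delta=\widetilde O(\beta)$. So w.o.p. $\delta^2\le\widetilde O(\beta^2)F_h(y)$, where
$$F_h(y)=\min\big\{1,\ K^{-2}+\mathbf 1\{|y|>R-1/R\}+M_2(y)^2/\beta^2\big\}.$$
By (5), the definition of $R$, and $\varphi\le2f$, we have $\mathbb EF_h(G)=O(K^{-2})$. Lemma 5 and the Chernoff bound give, w.o.p.,
$$\Big(N^{-1}\sum_t\delta_t^2\Big)^{1/2}=\widetilde O(\beta/K).\tag{7}$$

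**Sampling noise.** Fix $w$. Let $k(h,w')$ be the bracket in (1) times $\omega(L)$, so that $|k|\le K^2$. W.o.p., $(L-L')/\gamma$ is within $s$ of $(w-w')\cdot h$. Then $k$ is negligible unless $|(w-w')\cdot h|\le2\Lambda s$.

Put $p=C\Lambda s$. For every $h$, this window has probability at most $p$ over $w'$. By Lemma 5 applied to $(w-w')/\sqrt2$, it also has probability at most $p$ over $h$, apart from a negligible set of $(w,w')$. Set $k=0$ on that set and outside the window. W.o.p. this changes $\rho_t$ and $\bar\rho_t$ negligibly.

We use the vector Bernstein inequality (Pinelis, 1994). An average of $r$ independent copies of a vector $X$ with $|X|\le U$ is w.o.p. within $\widetilde O\big(\sqrt{\mathbb E|X|^2/r}+U/r\big)$ of its mean. Apply it three times:

- Given $B'$, the vectors $x_t\rho_t$ are independent, with expected norm at most $2K^2p$. W.o.p. their norms are $\widetilde O(K^2(p+1/m))$, and we truncate them there.
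- Their conditional mean is an average of $m$ independent vectors of norm at most $2K^2p$.
- The vectors $x_t\bar\rho_t$ are independent, have norm at most $2K^2p$, and have the same overall mean.

Since $pNm\ge1$, we obtain w.o.p.
$$\Big|N^{-1}\sum_tx_t(\rho_t-\bar\rho_t)\Big|=\widetilde O\Big(K^2\sqrt{\frac s{Nm}}+\frac{K^2s}{\sqrt{\min(m,N)}}\Big)=\widetilde O\Big(\frac\beta{K\sqrt d}\Big).\tag{8}$$
The last step uses $d/(Nm)\le\beta/K^9$ and $\min(m,N)\ge K^{12}d$.

**The update.** Regressing the first term of (6) on $x_t$ gives exactly $-e(w)$. The second term gives an affine map $Jw+j_0$, common to all tokens. By (3), $\|J\|=\widetilde O(\beta\sqrt d)=\widetilde O(K^{-5})$. By (3), (7) and (8), everything else has norm $\widetilde O(\beta\sqrt d/K)$. Thus, w.o.p., the new estimate is
$$(I+J)w+j_0+\widetilde O(\beta\sqrt d/K),$$
and $I+J$ has an inverse of norm at most 2. ∎

### C.3 Assembling the forgery

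*Proof of Theorem 4.* Start with Lemma 6. Apply Lemma 7 repeatedly, replacing $\beta$ by $\max(\beta/e^2,\beta_*)$, and finish with one round at $\beta_*$. This takes at most $\Lambda+3$ batches of rankings and uses at most $v/4$ tokens. The final row error is at most
$$\eta=\widetilde O(\beta_*\sqrt d/K)\le d^{-1/2}.$$

**Covering the vocabulary.** Split the vocabulary into thirds $V_1,V_2,V_3$. Run the procedure twice on separate rankings, with run $a$ taking its blocks from $V_a$. This gives estimates $\psi^a(w_i)$ for $i\notin V_a$. Let $T$ be the affine least-squares fit of $\psi^1$ on $\psi^2$ over $V_3$. Define $\hat w_i=T(\psi^2(w_i))$ on $V_1$, and $\hat w_i=\psi^1(w_i)$ elsewhere.

By affine invariance, take $\psi^a(w)=w+e^a(w)$ with $|e^a|\le\eta$. Let $T_a$ be the affine least-squares fit of $e^a(w_j)$ on $w_j$ over $V_3$. Its coefficients have Frobenius norm $O(\eta)$.

We claim that $|T_a(w_i)|=\widetilde O(\eta)$ w.o.p. for every $i\notin V_a$. Outside $V_3$, this holds because $w_i$ is independent of $T_a$. Inside $V_3$, the fitted value is a convex combination of $e^a(w_i)$ and the leave-one-out prediction, to which the same argument applies.

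Now $T-\mathrm{id}$ is the fit of $e^1-e^2$ on $\psi^2$. Replacing the regressors $\psi^2(w_j)$ by $w_j$ changes the pseudoinverse of the design matrix by $O(\eta/\sqrt v)$. With the same replacement at the evaluation point, each prediction changes by $O(\eta^2\sqrt d)=O(\eta)$. Hence on $V_1$,
$$\hat w_i=w_i+T_1(w_i)-T_2(w_i)+O(\eta).$$
Together with the claim, this gives $\hat w_i=w_i+T_1(w_i)+\widetilde O(\eta)$ for every token. After undoing the affine map $\mathrm{id}+T_1$, we may write $\widehat W=W+E$, where every row of $E$ has norm $\widetilde O(\eta)$.

**Forging parameters.** Append $D-d$ independent Gaussian columns to $\widehat W$. Apply Theorem 1 to $W$ with the same columns appended, at $(h,0)$ for a fresh $h$. Since $h$ is independent of $E$, w.o.p. $E$ changes each logit at the resulting witness by at most
$$\widetilde O\big(\eta/\sqrt d+\eta\Gamma\big)=\widetilde O\big(D/(v^2K)\big)<\Gamma/(16\Lambda^2).$$
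The fresh ranking is therefore feasible for the forged matrix.

**Forging outputs.** Let $D=d$, and let $\Sigma$ be the sample covariance of the rows of $\widehat W$. Draw $x\sim N(0,\Sigma^{-1})$ and output the ranking of $\widehat Wx$. This rule is affine invariant, and in our coordinates $\|\Sigma-I\|=O(K^{-5})$.

Put $h=x/|x|$. W.o.p. $\|Eh\|_\infty\le\Gamma/8$. Given the matrices, each pair is within $\Gamma$ in $Wh$ with probability $O(\Gamma)$. By Markov's inequality, with probability $1-O(1/\Lambda)$ the set $S$ of $\Gamma$-tied tokens is small enough for Lemma 2. Apply that lemma with $b=(Eh)_S$. Then $W(h+y)$ agrees with $\widehat Wh$ on $S$, and both order every untied pair as $Wh$ does. So the output is feasible for $W$.

To see that it is not a replay, choose $q=\lceil\Lambda^2\rceil$ disjoint pairs of tokens at random. Given the matrices, their gaps in $\widehat Wx$ are centered Gaussians, w.o.p. with pairwise correlations $\widetilde O(K^{-4})$. Comparing densities, each sign pattern has probability at most $0.6^q$. So the output matches some observed ranking or reversal on all $q$ pairs with negligible probability. A replay would do so with probability $1-O(qd\Lambda^{11}/v^2)=1-o(1)$.

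**Cost.** The attack uses $2(\Lambda+3)N\le\Lambda^{C_1}vd/D$ rankings. It solves polynomially many linear programs and linear algebra problems of polynomial size. All tolerances are inverse polynomial and all changes of coordinates are polynomially conditioned, so polynomial precision suffices. ∎
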